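# A short proof of Stein's asymptotics for low rank approximations to covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein (2014) studied the Kullback–Leibler divergence from a periodic Gaussian process, observed with white noise at evenly spaced points, to its best approximation with covariance matrix a multiple of the identity plus a low rank matrix. This paper gives a short, self-contained proof of his main asymptotic result, with a factor of two and one misstated formula corrected. The proof rests on the fact that aliasing acts on the ordered eigenvalues like a small additional nugget. When the rank is of smaller order than the sample size, this fact yields one formula covering all of Stein's regimes. The spectrum need only be asymptotic to a power law. The same estimate gives the divergence for independent blocks of fixed size at every degree of smoothness.

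*Keywords:* Aliasing; Fixed-domain asymptotics; Gaussian processes; Kullback–Leibler divergence; Nugget effect

## 1. Introduction

The Gaussian likelihood of $n$ spatial observations generally costs $O(n^3)$ operations to evaluate. The cost drops to $O(nr^2)$ if the covariance matrix is replaced by a multiple of the identity plus a matrix of rank $r$, and approximations of this kind are widely used (Banerjee et al., 2008; Cressie and Johannesson, 2008). Stein (2014) showed that they can be very poor when the observations are dense and the noise is small. His main result, Proposition 3 of that paper, gives the Kullback–Leibler (KL) divergence of the best such approximation for a periodic process on the line, in seven regimes determined by the rank and the noise variance.

Stein starts from the standard fact that the smallest divergence is determined by the ratio of the arithmetic mean to the geometric mean of the discarded eigenvalues (Tipping and Bishop, 1999; Stoica and Jansson, 2009). He orders the eigenvalues by frequency, using convexity of an exact power law spectrum. He then derives three expansions for the arithmetic mean and six for the geometric mean, and combines them. He remarks that the results should persist for spectra that are only close to a power law, but expects the proofs to become much harder. We know of no other proof of his result.

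The proof given here has the same starting point but needs none of the nine expansions. Aliasing changes each eigenvalue by about the same small amount, and sorting a list cannot magnify the largest change in its entries. So we can estimate the ordered eigenvalues without knowing which frequency each belongs to. When $r=o(n)$, averaging this estimate gives the arithmetic mean, and a crude bound disposes of the geometric mean. No limiting integral for the geometric mean is needed, because its value matters only when it is negligible next to a diverging term. When $r$ is proportional to $n$, bounded convergence finishes the proof.

Several ingredients are familiar. The fact about sorting is the diagonal case of Weyl's perturbation inequality, and the argument for $r$ proportional to $n$ is an elementary eigenvalue distribution argument of the kind found in Grenander and Szegő (1958). Seeger et al. (2008) bound Gaussian log determinants through eigenvalue decay. The ratio of a discarded trace to the noise variance, which is central below, also appears in the variational bounds of Titsias (2009) and Burt et al. (2020), who study a different divergence.

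Section 2 states the results for low rank approximations and explains two corrections to Stein's formulas. Section 3 treats his companion result on independent blocks, and Section 4 discusses the scope of the argument. The Appendix contains all proofs and uses no result from Stein (2014). Labels such as (S18) refer to equations in that paper.

## 2. Theoretical results for low rank approximations

Let $Z$ be a mean zero stationary Gaussian process with autocovariance function $K(x)=\sum_{j\in\mathbb Z}f_je^{2\pi ijx}$. Assume throughout that $f$ is even and nonnegative and that, for some positive $C$ and $\alpha$,

$$f_j\sim C|j|^{-\alpha-1}\qquad\text{as }|j|\to\infty. \tag{1}$$

Stein's model is the special case in which $f_0=2C$ and $f_j=C|j|^{-\alpha-1}$ for $j\ne0$. For $t=1,\dots,n$, let $Y_t$ be $Z(t/n)$ plus independent Gaussian white noise of variance $\sigma_n^2\ge0$. Write $P_n=N(0,\Sigma_n)$ for the law of $(Y_1,\dots,Y_n)$ and $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $\Sigma_n$. Limits are taken as $n\to\infty$, and $a_n\asymp b_n$ means that $a_n/b_n$ is eventually bounded away from $0$ and $\infty$.

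For $0\le r<n$, where $r=r_n$ may depend on $n$, define

$$L_n=\min 2\,\mathrm{KL}\{P_n,N(0,\tau I+R)\},$$

the minimum being over $\tau>0$ and positive semidefinite $R$ of rank at most $r$. (Taking $\tau=0$ gives an infinite divergence.) The standard fact mentioned in the introduction is

$$L_n=\sum_{k=r+1}^n\log\frac{\bar\lambda}{\lambda_k},\qquad \bar\lambda=\frac1{n-r}\sum_{k=r+1}^n\lambda_k. \tag{2}$$

Let $\phi_k$ be the $k$th largest of the $f_j$, $j\in\mathbb Z$, counted with multiplicity, and let $T_r=\sum_{k>r}\phi_k$ be the spectral mass outside the $r$ largest terms. By (1), the number of $j$ with $f_j>y$ is asymptotic to $2(C/y)^{1/(\alpha+1)}$ as $y\downarrow0$. Hence, as $k$ and $r$ tend to infinity,

$$\phi_k\sim C(k/2)^{-\alpha-1},\qquad T_r\sim\frac{2^{\alpha+1}C}{\alpha}\,r^{-\alpha}. \tag{3}$$

In particular, $T_r\asymp(r+1)^{-\alpha}$ over all $r\ge0$. Finally, define the effective nugget

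$$\eta_n=\sigma_n^2+n^{-\alpha}.$$

The following estimate underlies all of the later results.

**Proposition 1.** *There are positive constants $c_0$ and $c_1$, depending only on $f$, such that for all large $n$ and $1\le k\le n$,*

$$|\lambda_k-\eta_n-n\phi_k|\le c_1n^{-\alpha}\qquad\text{and}\qquad\lambda_k\ge c_0\eta_n. \tag{4}$$

For ranks proportional to $n$, the limit depends on the aliased spectrum $s(x)=\sum_{q\in\mathbb Z}|q+x|^{-\alpha-1}$, $0<x<1$. For $0<D<1$ and $0\le b<\infty$, put

$$J_D(b)=\log\left[\frac2{1-D}\int_{D/2}^{1/2}\{b+Cs(x)\}\,dx\right]-\frac2{1-D}\int_{D/2}^{1/2}\log\{b+Cs(x)\}\,dx,$$

and set $J_D(\infty)=0$.

**Proposition 2.** *(a) If $r_n/n\to0$, then for any sequence $\sigma_n^2\geq0$,*

$$\frac{L_n}{n-r_n}=\log\left(1+\frac{T_{r_n}}{\eta_n}\right)+e_n, \tag{5}$$

*where $e_n=O(1)$, and $e_n\to0$ if $n^\alpha\sigma_n^2\to\infty$.*

*(b) If $r_n/n\to D\in(0,1)$ and $n^\alpha\sigma_n^2\to b\in[0,\infty]$, then $L_n/n\to(1-D)J_D(b)$.*

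Thus, at low rank, the divergence per observation is governed by the ratio of the discarded spectral mass to the effective nugget.

Stein takes $\sigma_n^2=Bn^{-\beta}$ with $B>0$ and considers three kinds of rank sequence:

- Case 1: $r_n=Dn+O(1)$ with $0<D<1$. Here set $\delta=1$.
- Case 2: $r_n=Dn^\delta+O(1)$ with $D>0$ and $0<\delta<1$.
- Case 3: $r_n=r_0$ is fixed. Here set $\delta=0$.

His main result follows by substituting these choices into Proposition 2.

**Proposition 3.** *Assume (1) and $\sigma_n^2=Bn^{-\beta}$, with $B>0$ and $\beta$ real. Then $L_n$ behaves as follows.*

| Case | Condition | $L_n$ | Stein's equation |
|---|---|---|---|
| 1, 2, 3 | $\beta<\delta\alpha$ | $o(n)$ | (S18) |
| 1 | $\beta>\alpha$ | $n(1-D)J_D(0)+o(n)$ | (S19) |
| 1 | $\beta=\alpha$ | $n(1-D)J_D(B)+o(n)$ | (S20) |
| 2 | $\beta=\delta\alpha$ | $n\log\{1+2^{\alpha+1}C/(B\alpha D^\alpha)\}+o(n)$ | (S21) |
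| 3 | $\beta=0$ | $n\log(1+T_{r_0}/B)+o(n)$ | (S22) |
| 2, 3 | $\delta\alpha<\beta<\alpha$ | $(\beta-\delta\alpha)\,n\log n+O(n)$ | (S23) |
| 2, 3 | $\beta\ge\alpha$ | $\alpha(1-\delta)\,n\log n+O(n)$ | (S24) |

*In Stein's model with $r_0$ odd, $T_{r_0}=2C\sum_{j\ge(r_0+1)/2}j^{-\alpha-1}$.*

The table differs from the printed formulas in two ways, neither of which affects Stein's conclusions.

First, his function $S_\alpha$ counts each aliased frequency twice, so that $S_\alpha=2s$. As a result, (S20)–(S22) have $2C$ where the table has $C$. They are exactly what Proposition 3 gives for the spectrum $2f$. The constant can be checked directly in his model with $r_0=1$ and $\beta=0$. There $\operatorname{tr}\Sigma_n=n\{K(0)+B\}$ and $\lambda_1\sim nf_0$, so $\bar\lambda\to B+2C\sum_{j\ge1}j^{-\alpha-1}$, whereas (S10) has $4C$ in place of $2C$.

Second, the right side of (S19) is negative for large $B$, so it cannot be correct as printed. The corrected entry is (S20) with $B=0$. This agrees with Stein's own comment that the noise has no asymptotic effect when $\beta>\alpha$.

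## 3. Theoretical results for independent blocks

Stein compares the low rank approximation with one that treats contiguous blocks of observations as independent. Let $\Sigma_n^m$ be the covariance matrix of $m$ consecutive observations. Split the observations into contiguous blocks of size $m$, with one shorter block if necessary, and let $Q_n^m$ be the product of the marginal laws of the blocks.

**Proposition 4.** *Assume (1) and $\sigma_n^2=Bn^{-\beta}$ with $B>0$, and put $\gamma=\min(\alpha,\beta)$. For fixed $m\ge1$,*

$$\frac{\log|\Sigma_n^m|}{\log n}\to-\sum_{k=0}^{m-1}\min(2k,\gamma),\qquad \frac{2\,\mathrm{KL}(P_n,Q_n^m)}{n\log n}\to\frac1m\sum_{k=0}^{m-1}\max(\gamma-2k,0). \tag{6}$$

For $0<\gamma\le2$, the two limits are $-(m-1)\gamma$ and $\gamma/m$. These are (S25) and (S26), which Stein proves for $\alpha<2$. He expected (S25) to remain true for larger $\alpha$ when $m>\alpha/2$, but (6) shows that it fails whenever $\gamma>2$ and $m\ge2$. The exponents $0,2,4,\dots$, cut off at the smoothness, match the eigenvalue orders that Barthelmé and Usevich (2021) obtain for finitely smooth kernels without a nugget, in a setting corresponding to odd integer $\alpha$.

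Stein's comparison nevertheless holds at every smoothness. For $\beta>0$, any fixed rank gives $L_n\sim\gamma n\log n$. The second limit in (6) is smaller than $\gamma$ for every $m\ge2$ and is $O(1/m)$ as $m$ grows.

## 4. Discussion

Proposition 2(a) uses only (2), (3) and (4). Periodicity and even spacing enter only through (4), so (5) would carry over to any other design for which that estimate could be established. We have not attempted this for irregular designs or for diagonal terms other than multiples of the identity.

Like Stein's, the results describe the divergence on the scale of $n$ or $n\log n$. They do not say when it stays bounded. They also do not give the remainder rates in his intermediate expansions for the arithmetic mean, which his main result does not use.

## Appendix. Proofs

Write $r$, $\sigma^2$ and $\eta$ for $r_n$, $\sigma_n^2$ and $\eta_n$, and take $n$ large. For positive definite $\Theta$,

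$$2\,\mathrm{KL}\{P_n,N(0,\Theta)\}=\operatorname{tr}(\Theta^{-1}\Sigma_n)-n+\log|\Theta|-\log|\Sigma_n|. \tag{7}$$

**Proof of (2).** This argument is classical (see Theobald, 1975) and is included for completeness. Let $\Theta=\tau I+R$ have eigenvalues $\theta_1\ge\dots\ge\theta_n$, so that $\theta_k=\tau$ for $k>r$. We have $\operatorname{tr}(\Theta^{-1}\Sigma_n)=\sum_{k,l}w_{kl}\lambda_k/\theta_l$, where the $w_{kl}$ are the squared inner products of the two orthonormal bases of eigenvectors. The matrix $(w_{kl})$ is doubly stochastic, so by Birkhoff's theorem it is a convex combination of permutation matrices. The rearrangement inequality then shows that the trace is at least $\sum_k\lambda_k/\theta_k$.

With $\psi(x)=x-1-\log x\ge0$, it follows that (7) is at least

$$\sum_{k=1}^n\psi(\lambda_k/\theta_k)\ge\sum_{k>r}\psi(\lambda_k/\tau)\ge\sum_{k>r}\log(\bar\lambda/\lambda_k),$$

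since the middle sum is minimized at $\tau=\bar\lambda$. Equality holds when $\Theta$ has the eigenvectors of $\Sigma_n$ and the eigenvalues $\lambda_1,\dots,\lambda_r,\bar\lambda,\dots,\bar\lambda$. ∎

**Proof of Proposition 1.** The vector $(e^{2\pi ijt/n})_{t=1}^n$ is an eigenvector of $\Sigma_n$ with eigenvalue

$$g_j=\sigma^2+n\sum_{q\in\mathbb Z}f_{j+nq},$$

and any $n$ consecutive values of $j$ give all the eigenvalues. Use $W=\{j:-n/2<j\le n/2\}$. For $j\in W$ and $q\ne0$, we have $n|q|/2\le|j+nq|\le3n|q|/2$. So by (1), uniformly in $j\in W$,

$$g_j-\sigma^2-nf_j=n\sum_{q\ne0}f_{j+nq}\asymp n^{-\alpha}.$$

This gives $\lambda_k\ge c_0\eta$.

Now compare two nonnegative sequences indexed by $j\in\mathbb Z$. The first is $nf_j$. The second is $g_j-\sigma^2$ on $W$ and $0$ elsewhere. They differ by $O(n^{-\alpha})$ uniformly in $j$, by the last display on $W$ and by (1) off $W$. The $k$th largest term of a sequence is the maximum, over sets of $k$ indices, of the smallest term in the set. Hence the $k$th largest terms, $n\phi_k$ and $\lambda_k-\sigma^2$, also differ by $O(n^{-\alpha})$. Since $\eta-\sigma^2=n^{-\alpha}$, (4) follows. ∎

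**Proof of Proposition 2.** Put $\epsilon=n^{-\alpha}/\eta=1/(1+n^\alpha\sigma^2)\le1$. By (3) and (4), uniformly in $1\le k\le n$,

$$\lambda_k/\eta=1+O\{\epsilon\,(n/k)^{\alpha+1}\}\qquad\text{and}\qquad\lambda_k/\eta\ge c_0. \tag{8}$$

*(a)* Let $p=1/(2\alpha+2)$. Because $0<p<1$, $|\log x|$ is at most a constant multiple of $|x-1|^p$ on $[c_0,\infty)$. So (8) gives

$$\sum_{k=1}^n|\log(\lambda_k/\eta)|=O\Big\{\epsilon^p\sum_{k=1}^n(n/k)^{1/2}\Big\}=O(n\epsilon^p). \tag{9}$$

Next, average (4) over $k>r$. Since $r/n\to0$, (3) shows that $n^{-\alpha}$ and $T_n$ are both $o(T_r)$. Hence

$$\bar\lambda=\eta+\frac n{n-r}(T_r-T_n)+O(n^{-\alpha})\sim\eta+T_r.$$

By (2),

$$\frac{L_n}{n-r}=\log\frac{\bar\lambda}{\eta}-\frac1{n-r}\sum_{k>r}\log\frac{\lambda_k}{\eta}=\log\Big(1+\frac{T_r}\eta\Big)+o(1)+O(\epsilon^p),$$

which proves (a).

*(b)* Now $n/k$ is bounded for $k>r$. If $b=\infty$, then $\epsilon\to0$, so (8) shows that $\lambda_k/\eta\to1$ uniformly in $k>r$, and $L_n=o(n)$ by (2).

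If $b<\infty$, then $n^\alpha\eta\to b+1$, so (8) confines the numbers $n^\alpha\lambda_k$, $k>r$, to a fixed compact subinterval of $(0,\infty)$. Put $G=b+Cs$. For fixed $x\in(0,1)$ and $j=\lfloor nx\rfloor$, we have $\min_q|j+nq|\to\infty$, so (1) gives $n^\alpha g_{\lfloor nx\rfloor}\to G(x)$.

The function $G$ is continuous, strictly convex and symmetric about $1/2$. For $0<u<1$, it therefore exceeds $G(u/2)$ on a set of measure $u$ and equals $G(u/2)$ at only two points. By bounded convergence, the fraction of the $n^\alpha\lambda_k$ that exceed $G(u/2)$ tends to $u$. Applying this on either side of $u$ and using continuity gives $n^\alpha\lambda_{\lceil nu\rceil}\to G(u/2)$.

For $F$ continuous on $(0,\infty)$, bounded convergence now yields

$$\frac1{n-r}\sum_{k>r}F(n^\alpha\lambda_k)=\frac n{n-r}\int_{r/n}^1F(n^\alpha\lambda_{\lceil nu\rceil})\,du\to\frac2{1-D}\int_{D/2}^{1/2}F\{G(x)\}\,dx.$$

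Take $F(y)=y$ and $F(y)=\log y$, and apply (2), which is unchanged by rescaling the eigenvalues. ∎

**Proof of Proposition 3.** Case 1 is Proposition 2(b), with $b=\infty$, $B$ or $0$ according as $\beta$ is less than, equal to or greater than $\alpha$.

In Cases 2 and 3, $T_r\sim An^{-\delta\alpha}$, where $A=2^{\alpha+1}C/(\alpha D^\alpha)$ and $A=T_{r_0}$ respectively. If $\beta\le\delta\alpha$, then $\beta<\alpha$, so $e_n\to0$ in (5) and $T_r/\eta\sim(A/B)n^{\beta-\delta\alpha}$. This gives the first, fourth and fifth rows. If $\beta>\delta\alpha$, then $T_r/\eta\asymp n^{\min(\alpha,\beta)-\delta\alpha}\to\infty$. Since $r\log n=o(n)$, (5) gives the last two rows. ∎

**Proof of Proposition 4.** By successive conditioning, $|\Sigma_n^m|=v_0\cdots v_{m-1}$, where $v_k$ is the conditional variance of $Y_{k+1}$ given $Y_1,\dots,Y_k$. Thus $v_k$ is the minimum, over real monic polynomials $h(z)=\sum_{l=0}^kh_lz^l$, of

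$$\operatorname{var}\Big(\sum_{l=0}^kh_lY_{l+1}\Big)=\sigma^2\sum_{l=0}^kh_l^2+\sum_jf_j|h(e^{2\pi ij/n})|^2.$$

For an upper bound, take $h(z)=(z-1)^k$. If $0\le a\le2k$ and $a<\alpha$, then $|e^{i\omega}-1|^{2k}\le4^k|\omega|^a$ and $\sum_jf_j|j|^a<\infty$, with the convention $0^0=1$. Hence $v_k=O(n^{-\beta}+n^{-a})$ for every such $a$.

For a lower bound, first note that $v_k\ge\lambda_n\ge c_0\eta\asymp n^{-\gamma}$, because $h_k=1$. Next, fix $k+1$ frequencies $j$ with $f_j>0$. For large $n$, the open discs of radius $2/n$ about the corresponding points $e^{2\pi ij/n}$ are disjoint. One of them contains none of the $k$ zeros of $h$, and $|h|\ge(2/n)^k$ at its center. So $v_k$ is also at least a positive constant times $n^{-2k}$.

Together, these bounds give $\log v_k/\log n\to-\min(2k,\gamma)$, which proves the first limit in (6).

For $Q_n^m$, the trace in (7) equals $n$, and the shorter block contributes $O(\log n)$ to the log determinant. Hence

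$$2\,\mathrm{KL}(P_n,Q_n^m)=\frac nm\log|\Sigma_n^m|-\log|\Sigma_n|+O(\log n).$$

The bound (9) does not involve $r$, and it gives $\log|\Sigma_n|=n\log\eta+O(n)=-\gamma n\log n+O(n)$. The second limit follows. ∎
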